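# Operationalizing Counterfactual League Tables: Rank Incentives, Coin Flips, and the Price of Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality metrics are often published as rankings, and providers care about where they place. Wang, Bates, Aronow and Jordan (2023) showed that a hospital maximizing its expected *total treatment effect* treats exactly the patients who benefit. We ask which metrics keep this property when the hospital maximizes its rank, and how accurate their rankings can be. The total treatment effect does not keep it: the better of two hospitals can forgo almost all attainable welfare, however many patients it sees. Replacing every patient's record with a coin flip restores alignment, and we prove that every aligned ranking depends on the data only through the law of these coin flips. We then find the exact asymptotic price of avoiding their noise. Among providers that treat a small share $\rho$ of $n$ patients, the smallest welfare gap that a score with regret $\varepsilon$ can resolve with error $\eta$ is
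$$\Big(2\sigma z_\eta/\sqrt n-\varepsilon\log(1/\rho)\Big)_+ +o(n^{-1/2}),$$
where $\sigma$ is determined by the baseline risks and $z_\eta$ is a normal quantile. An optimal score clips the total treatment effect to a band around the coin-flip score and adds a logarithmic volume bonus.

## 1 Introduction

Institutions that are measured are usually also compared. Hospitals and schools are sorted into league tables and star ratings, and their rewards depend on their position. A provider in such a system responds to the whole distribution of its score. One that is ahead wants a predictable score, and one that is behind wants a volatile one.

This matters when the provider chooses whom to treat. Dranove et al. (2003) documented that surgical report cards led providers to select against sicker patients. Wang et al. (2023) traced such selection to the form of the metric. They proposed rewarding the total treatment effect (TT), proved that it has zero regret, and reweighted it so that better hospitals get higher expected scores. In their analysis of ranking, each hospital still maximizes its *expected* score and ignores its rivals. Under TT, however, a treated patient adds variance to the score and an untreated patient adds none. Turning a patient away is therefore a way to protect a lead.

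In this work, we keep their model and let the provider's payoff be any increasing function of its score. We ask which metrics still induce good treatment decisions, and how much statistical precision they must give up.

**Contributions.** We first show that ranking by TT can destroy nearly all of the better hospital's welfare contribution (Proposition 1). A coin-flip score with the same mean as TT makes welfare maximization a dominant strategy (Theorem 1). Conversely, every aligned ranking procedure is equivalent in distribution to one that sees only the coin flips (Theorem 2).

Our main result is the exact asymptotic frontier between regret and precision for low-volume providers (Theorem 3). Tolerating regret $\varepsilon$ improves the resolvable welfare gap by $\varepsilon\log(1/\rho)$, and no score does better. The lower bound extends to arbitrary head-to-head ranking rules (Corollary 1). If alignment must also survive unknown constraints on the provider, the exchange rate falls from $\log(1/\rho)$ to $2$ (Theorem 4).

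### 1.1 Related work

**Accountability metrics.** Our model and the TT metric come from Wang et al. (2023). Later work studies metrics revealed by the evaluated agent (Wang et al., 2024) and scores that summarize several criteria (Kabra et al., 2024). Goldstein and Spiegelhalter (1996) discuss the sampling error of league tables. We identify a further source of error, which is forced by incentives.

**Risk taking in contests.** Rank-order pay (Lazear and Rosen, 1981) is known to distort the choice of risk and to impair selection (Hvide and Kristiansen, 2003; Nutz and Zhang, 2021; Fang and Noe, 2022). Toulis et al. (2015) restore incentives in competitive experiments through variance-stabilizing scores in parametric models. In our setting, treatment selection lets the provider move the mean and the variance separately.

**Forecasting competitions.** The closest results concern forecasters competing for a prize. Monroe et al. (2024) show that a leader hedges even with many events, and Proposition 1 is an analogue for treatment selection. Witkowski et al. (2023) rule out deterministic strictly truthful mechanisms and obtain truthfulness with one lottery per event. Theorem 1 adapts this device, which goes back at least to Roth and Malouf (1979). Witkowski et al. also prove optimality for one event and two forecasters, whereas Theorem 2 holds at every sample size. Frongillo et al. (2021) attain the optimal worst-case sample complexity, up to constants, with approximate truthfulness. To our knowledge, no exact trade-off between approximate alignment and accuracy was known in either setting.

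**Borrowed tools.** Our optimal score combines limited-translation estimation (Efron and Morris, 1971), the bounded suboptimality of a logarithmic barrier (Boyd and Vandenberghe, 2004, Section 11.2), and rare use of a mechanism with strict incentives (Nissim et al., 2012).

## 2 Principal-Agent Model

**Formal model.** A provider sees $n$ i.i.d. patients. Patient $i$ has a public risk stratum $X_i$ in a finite set $\mathcal X$, a finitely valued private covariate $U_i$, and potential outcomes $Y_i(0),Y_i(1)\in[0,1]$. The principal knows the case mix $P_X$, which has full support, and the baseline $\mu_0(x)=E[Y(0)\mid X=x]\in(0,1)$. We assume
$$E[Y(0)\mid X,U]=\mu_0(X),$$
so the private information concerns only how well treatment works. This is the case $\gamma_{\rm marg}=0$ of Wang et al. (2023), in which TT has zero regret. A *provider* is any distribution meeting these conditions. Its treatment effect is $\tau(x,u)=E[Y(1)-Y(0)\mid X=x,U=u]$.

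The provider picks a rule $\pi(x,u)\in[0,1]$ and draws $T_i\sim\text{Bernoulli}(\pi(X_i,U_i))$. All rules are feasible until Section 5. The principal observes the *records* $(X_i,T_i,T_iY_i)$, where $Y_i=Y_i(T_i)$.

**Welfare, regret, and volume.** Define
$$v_\pi(x)=E[\pi\tau\mid X=x],\qquad V(\pi)=E[v_\pi(X)],\qquad q(\pi)=E[\pi].$$
We call $V$ the welfare and $q$ the volume. The rule $\pi^*=\mathbb 1(\tau>0)$ maximizes every $v_\pi(x)$. The regret is $R(\pi)=V(\pi^*)-V(\pi)$.

**Competing for rank.** A *score* $S$ is a real function of a provider's records and of independent randomness drawn after treatment. Suppose independent providers are sorted by score and higher places earn weakly larger prizes. Whatever the rivals do, a provider's expected prize is $E[\varphi(S)]$ for some bounded nondecreasing $\varphi$. The principal does not know $\varphi$, since it depends on the rivals.

**Definition 1 (Alignment and Rank-Proofness).** A bounded function $w$ of the records is *$\varepsilon$-aligned* if, for every provider, some maximizer of $E[w]$ has regret at most $\varepsilon$. A score $S$ is *$\varepsilon$-rank-proof* if, for every provider and every bounded strictly increasing $\varphi$, every maximizer of $E[\varphi(S)]$ has regret at most $\varepsilon$.

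Our constructions have the second property. Our impossibility results need only the first, for a single function $w$. The following lemma connects them.

**Lemma 1.** If $S$ is $\varepsilon$-rank-proof and $\varphi$ is bounded and nondecreasing, then $w=E[\varphi(S)\mid\text{records}]$ is $\varepsilon$-aligned.

All proofs are in the Appendix.

## 3 Comparisons of Ranking Scores

**Status quo: total treatment effect.** For weights $g>0$, Wang et al. (2023) propose the following score.

**Score 1 (Weighted TT):** $\quad w^g_{\rm TT}=\sum_{i=1}^n g(X_i)\,T_i\,(Y_i-\mu_0(X_i)).$

We write $\hat V$ for the case $g\equiv1/n$. This is their ranking score when all providers share the reference case mix, and $E[\hat V]=V(\pi)$.

**Proposition 1 (TT Regret Under Competition).** For every $\delta>0$ there are two providers and an integer $M$ with the following property. The providers have binary outcomes, a common case mix, nonnegative treatment effects, and no private information. They see $n$ and $Mn$ patients, respectively, and are ranked by $\hat V$, with ties broken by a fair coin. For all large $n$, whatever the second provider does, every rule maximizing the first provider's chance of winning satisfies $V(\pi)\le\delta V(\pi^*)$, where $V(\pi^*)>0$.

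Intuitively, the better hospital secures first place with a few sure cures. Treating the many patients who benefit modestly would only put that place at risk.

**Simulating the untreated outcome.** Refusal stops being a safe choice if the principal simulates an outcome for each untreated patient. Given the records, draw independent coins
$$B_i\sim\text{Bernoulli}\big(T_iY_i+(1-T_i)\mu_0(X_i)\big).$$
With binary outcomes, a treated patient's coin is simply the observed outcome.

**Score 2 (Coin Flip):** $\quad C^g=\sum_{i=1}^n g(X_i)\,(B_i-\mu_0(X_i)).$

We write $C$ for the case $g\equiv 1/n$.

**Theorem 1 (Coin Flips Suffice).** For every $g>0$, the score $C^g$ is $0$-rank-proof, and $\pi^*$ maximizes $E[\varphi(C^g)]$ for every bounded nondecreasing $\varphi$. Moreover, $E[C^g]=E[w^g_{\rm TT}]$ under every rule.

Thus $\pi^*$ is a dominant strategy for any number of rivals and any schedule of prizes. The rank preservation results of Wang et al. (2023) concern expected scores, so they carry over unchanged.

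The coins discard information and add noise. One might hope to avoid this, for instance by adding noise only for patients who were close calls. The next result rules this out.

**Theorem 2 (Coin Flips Are Necessary).** If $w$ is $0$-aligned, then $E[w]$ depends on the provider and its rule only through the function $v_\pi$. In particular:

1. Every $0$-rank-proof score has the same distribution on the true records as on the synthetic records $(X_i,1,B_i)$.
2. If there is one stratum, no deterministic score is $0$-rank-proof.

The theorem also covers procedures that rank all providers jointly. Fix the rivals' behavior and let $w$ be the expected prize given the provider's own records.

## 4 Trading Regret for Precision

The coins are most costly when few patients are treated. At volume $\rho$, the variance of $\hat V$ is at most $\rho/n$. The variance of $C$ is $(\sigma^2+O(\rho))/n$, where
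$$\sigma^2=E[\mu_0(X)(1-\mu_0(X))].$$
We now determine how much of this gap can be recovered by tolerating some regret.

**Defining precision.** Rankings use only the order of scores, so we use an ordinal criterion. Fix $\eta\in(0,1/2)$ and let $z_\eta=\Phi^{-1}(1-\eta)$, where $\Phi$ is the standard normal distribution function.

**Definition 2 (Resolution).** A score has *resolution $\Delta$ at volume $\rho$* if for every level $v$ there is a cutoff $t$ such that, for all providers and rules with $q(\pi)\le\rho$,
$$V(\pi)\le v\implies P(S>t)\le\eta,\qquad V(\pi)\ge v+\Delta\implies P(S>t)\ge1-\eta .$$
Let $\Delta^*_n(\varepsilon,\rho)$ be the infimum of the resolutions of all $\varepsilon$-rank-proof scores.

Such a score correctly orders two low-volume providers whose welfare differs by $\Delta$ with probability at least $1-2\eta$. Rank-proofness is still required for all providers, whatever their volume.

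**Assumption 1 (Low Volume).** As $n\to\infty$, the quantities $P_X$, $\mu_0$ and $\eta$ are fixed, $\rho_n\to0$, and $\rho_n\sqrt n\to\infty$.

The last condition makes the range of welfare among low-volume providers large compared with the noise of the coins.

**Theorem 3 (Regret–Resolution Frontier).** Under Assumption 1, suppose $\sqrt n\,\varepsilon_n\log(1/\rho_n)\to L\in[0,\infty)$. Then
$$\sqrt n\,\Delta_n^*(\varepsilon_n,\rho_n)\longrightarrow(2\sigma z_\eta-L)_+ .$$

**Attaining the frontier.** For $L=0$, the coin-flip score is optimal. For $L>0$, fix $\theta\in(0,1)$ and put $\ell=\log(1/\rho)$ and $q_1=\ell^{-3}$. Let $[q]$ be the projection of $q$ onto the interval $[2\rho,q_1]$, and define
$$\lambda(q)=\frac{(1-\theta)\varepsilon}{2}\log\frac{q_1}{[q]},\qquad \hat q=\frac1n\sum_{i=1}^nT_i,\qquad\hat\lambda=\lambda(\hat q).$$

**Score 3 (Clipped TT):** With probability $1-1/\ell$, publish
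$$S^\circ=\operatorname{med}\{C-\hat\lambda,\ \hat V,\ C+\hat\lambda\}+\big(\lambda(0)-\hat\lambda\big).$$
Otherwise publish $C+\xi/\sqrt n$, where $\xi$ is an independent standard logistic variable.

The median is TT clipped to a band around the coin-flip score. The band narrows as volume grows, and the second term is a bonus logarithmic in volume. This score approaches the frontier as $\theta\to0$.

Intuitively, the bonus compensates a leader for the extra noise that comes with treating more patients. It also tempts providers to treat patients who are slightly harmed. A marginal bonus of $\varepsilon/q$ at volume $q$ can justify harm of at most $\varepsilon/q$ per patient, hence at most $\varepsilon$ in total. Integrating $\varepsilon/q$ from $\rho$ to $1$ gives the logarithm.

The lower bound follows a chain of best responses. A provider that treats everyone produces noisy records, so it must sometimes clear a cutoff well above its welfare. We repeatedly reinterpret its records as those of a provider that is overtreating, and let that provider best respond. Each step cuts the excess volume by a constant factor and raises welfare by $O(\varepsilon)$, without lowering the chance of clearing the cutoff.

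**Head-to-head rankings.** The obstruction remains if the principal compares two providers directly and each cares only about winning. Let both see $n$ patients with the same case mix. A *ranking rule* is any randomized map from both sets of records to a winner. It is *$\Delta$-accurate* if it picks the provider with higher welfare with probability at least $1-\eta$ whenever both volumes are at most $\rho$ and the welfare gap is at least $\Delta$.

**Corollary 1 (Critical Regret).** Assume the conditions of Theorem 3.

1. Suppose a ranking rule is $\Delta_n$-accurate, and the probability of winning is $\varepsilon_n$-aligned against every fixed rival and rival's rule. Then $\liminf\sqrt n\,\Delta_n\ge\sigma z_\eta-L/2$.
2. Suppose $L>2\sigma z_{\eta/2}$ and $\Delta_n/\sqrt{\rho_n/n}\to\infty$. For small $\theta$ and large $n$, ranking by Score 3 is $\Delta_n$-accurate, and every best response has regret at most $\varepsilon_n$.

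The attainable accuracy therefore moves from the scale $1/\sqrt n$ to the scale $\sqrt{\rho/n}$ of TT as $L$ crosses the interval $[2\sigma z_\eta,2\sigma z_{\eta/2}]$. The ratio of the endpoints tends to one as $\eta\to0$.

## 5 Unknown Constraints

For a provider maximizing its expected score, TT has zero regret over any feasible set of rules (Wang et al., 2023, Proposition 3). We can ask for the same robustness here. Call a score *universally $\varepsilon$-rank-proof* if Definition 1 holds for every nonempty compact feasible set $\Pi$, with regret measured against the best rule in $\Pi$. Let $\Delta_n^{\rm univ}(\varepsilon,\rho)$ be the infimum of the resolutions of such scores. Put $m=E[\mu_0(X)]$ and $\bar\sigma^2=m(1-m)$.

**Theorem 4 (Frontier With Unknown Constraints).** Under Assumption 1, suppose $\sqrt n\,\varepsilon_n\to L'\in[0,\infty)$. Then
$$\sqrt n\,\Delta_n^{\rm univ}(\varepsilon_n,\rho_n)\longrightarrow(2\bar\sigma z_\eta-2L')_+ .$$

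This robustness has two costs. The logarithm disappears, because a constrained provider may be unable to change its volume gradually. In addition, $\bar\sigma^2=\sigma^2+\operatorname{Var}(\mu_0(X))$, so a more predictive risk model no longer improves the resolution.

## 6 Conclusions

When providers compete for rank, subtracting the counterfactual outcome does not align their incentives. Exact alignment requires the noise of simulating it. For low-volume providers, this noise can be exchanged for regret at the rate $\log(1/\rho)$, and at no better rate.

Our results take the baseline as known, and Theorem 2 and the lower bounds use the provider's private information about treated outcomes. The frontier is a limit statement, and Score 3 approaches it slowly, so practical use would need finite-sample tuning. The frontier at a fixed volume and the exact constant in Corollary 1 remain open.

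## References

- Boyd, S. and Vandenberghe, L. (2004). *Convex Optimization*. Cambridge University Press.
- Dranove, D., Kessler, D., McClellan, M. and Satterthwaite, M. (2003). Is more information better? The effects of "report cards" on health care providers. *Journal of Political Economy* 111.
- Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *Journal of the American Statistical Association* 66.
- Fang, D. and Noe, T. (2022). Less competition, more meritocracy? *Journal of Labor Economics* 40.
- Frongillo, R., Gomez, R., Thilagar, A. and Waggoner, B. (2021). Efficient competitions and online learning with strategic forecasters. arXiv:2102.08358.
- Goldstein, H. and Spiegelhalter, D. (1996). League tables and their limitations. *Journal of the Royal Statistical Society A* 159.
- Hvide, H. and Kristiansen, E. (2003). Risk taking in selection contests. *Games and Economic Behavior* 42.
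- Kabra, A., Karzand, M., Lechner, T., Srebro, N. and Wang, S. (2024). Score design for multi-criteria incentivization. arXiv:2410.06290.
- Lazear, E. and Rosen, S. (1981). Rank-order tournaments as optimum labor contracts. *Journal of Political Economy* 89.
- Monroe, M., Thilagar, A., Hsu, M. and Frongillo, R. (2024). Hedging and approximate truthfulness in traditional forecasting competitions. arXiv:2409.19477.
- Nissim, K., Smorodinsky, R. and Tennenholtz, M. (2012). Approximately optimal mechanism design via differential privacy. *Innovations in Theoretical Computer Science*.
- Nutz, M. and Zhang, Y. (2021). Reward design in risk-taking contests. arXiv:2102.03417.
- Roth, A. and Malouf, M. (1979). Game-theoretic models and the role of information in bargaining. *Psychological Review* 86.
- Toulis, P., Parkes, D., Pfeffer, E. and Zou, J. (2015). Incentive-compatible experimental design. arXiv:1507.03063.
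- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wang, S., Bates, S., Aronow, P. M. and Jordan, M. I. (2023). Operationalizing counterfactual metrics: Incentives, ranking, and information asymmetry. arXiv:2305.14595.
- Wang, S., Jordan, M. I., Ligett, K. and McAfee, R. P. (2024). Relying on the metrics of evaluated agents. arXiv:2402.14005.
- Witkowski, J., Freeman, R., Wortman Vaughan, J., Pennock, D. and Krause, A. (2023). Incentive-compatible forecasting competitions. *Management Science* 69. arXiv:2101.01816.

---

# Supplementary Materials

## A Proofs from Sections 2 and 3 on Score Comparisons

In every provider we construct, $Y(0)\sim\text{Bernoulli}(\mu_0(X))$ independently of $U$ and $Y(1)$ given $X$. We ignore covariate values of probability zero.

### A.1 Proof of Lemma 1

The rules form a finite-dimensional cube, on which expected payoffs and regret are continuous. Let $\pi_k$ maximize $E[\varphi(S)+k^{-1}\arctan S]$. Rank-proofness gives $R(\pi_k)\le\varepsilon$. These objectives converge uniformly to $E[\varphi(S)]$. Hence any limit point of $(\pi_k)$ maximizes $E[\varphi(S)]$ and has regret at most $\varepsilon$. The same argument applies on any compact feasible set. ∎

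### A.2 Proof of Proposition 1

Fix a small $s>0$ and put $\alpha=32s^2$. Let $\mathcal X=\{0,1\}$, $P(X=0)=\alpha$, and $\mu_0\equiv\frac12$. At the first provider, treatment succeeds with probability $1$ in stratum $0$ and $\frac12+s$ in stratum $1$. At the second, it always succeeds with probability $\frac12$. Write $S_1,S_2$ for the scores.

*Treating only stratum 0.* By Markov's inequality and Hoeffding's lemma, this rule loses with probability at most
$$E[e^{-4nS_1}]\,E[e^{4nS_2}]\le\big((1-\alpha+\alpha e^{-2})\,e^{2/M}\big)^n. \tag{1}$$
Choose $M$ so that the base is less than $1-\alpha/2$.

*Treating many patients in stratum 1.* Consider a rule with $y=(1-\alpha)\pi(1)\ge8\alpha$. Whatever the rival does, $S_2$ is symmetric about zero. The rule therefore loses with probability at least $\frac12P(S_1\le0)$.

Each summand of $nS_1$ equals $\frac12$ with probability $r_+=\alpha\pi(0)+y(\frac12+s)$, equals $-\frac12$ with probability $r_-=y(\frac12-s)\ge2\alpha$, and is otherwise zero. Put $J=(\sqrt{r_+}-\sqrt{r_-})^2$. Then
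$$J\le\frac{(r_+-r_-)^2}{r_++r_-}\le\frac{(\alpha+2sy)^2}{y}\le\frac{2\alpha^2}{y}+8s^2\le\frac\alpha2 .$$
Let $\tilde P$ be the law under which each of $\pm\frac12$ has probability $\sqrt{r_+r_-}/(1-J)$. With $N=2nS_1$,
$$dP/d\tilde P=(1-J)^n(r_+/r_-)^{N/2}.$$
Symmetry and Chebyshev's inequality give $\tilde P(-2\sqrt n\le N\le0)\ge\frac38$. So the rule loses with probability at least
$$\tfrac3{16}(2\alpha)^{\sqrt n}(1-\alpha/2)^n,$$
which exceeds (1) for large $n$.

Every best response thus has $y<8\alpha$, and its welfare is at most $\alpha/2+8\alpha s=O(s^2)$. Since $V(\pi^*)\ge(1-\alpha)s$, a small enough $s$ gives the claim. ∎

### A.3 Proof of Theorem 1

Given $X_1,\dots,X_n$, the coins are independent, with
$$P(B_i=1\mid X_i)=\mu_0(X_i)+v_\pi(X_i).$$
Hence $E[C^g]=nE[g(X)v_\pi(X)]=E[w_{\rm TT}^g]$.

Using common strata and independent uniform variables $\zeta_i$, we can realize the coins under all rules at once as
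$$B_i=\mathbb 1\big(\zeta_i\le\mu_0(X_i)+v_\pi(X_i)\big). \tag{2}$$
Since $v_{\pi^*}\ge v_\pi$ pointwise, the score under $\pi^*$ is always at least the score under $\pi$. If $R(\pi)>0$, it is strictly larger with positive probability. Both incentive claims follow. ∎

### A.4 Proof of Theorem 2

Describe the law of a record by $\nu=(\nu_x)_{x\in\mathcal X}$. Here $\nu_x$ is a probability measure on $\{\emptyset\}\cup[0,1]$, and $\emptyset$ means untreated. Put
$$v_\nu(x)=\int_{[0,1]}(y-\mu_0(x))\,d\nu_x(y).$$
If $\nu$ arises from the rule $\pi$, then $v_\nu=v_\pi$. Call $\nu$ *beneficial* if $v_\nu>0$ in every stratum, and *neutral* if $v_\nu\equiv0$.

Let $W(\nu)$ be the expectation of $w$ over $n$ independent records. The same integral defines $W$ for signed measures of mass one in each stratum. The function $W$ is continuous in total variation and is a polynomial along every line.

*Step 1: neutral patients do not affect the reward.* Let $\alpha$ be beneficial and $\beta$ neutral, and let $\delta_\emptyset$ be the law under which nobody is treated. We claim that
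$$W\big(\tfrac12\alpha+\tfrac12\beta\big)=W\big(\tfrac12\alpha+\tfrac12\delta_\emptyset\big). \tag{3}$$
Construct a provider as follows. In stratum $x$, a fair coin chooses whether to draw from $\alpha_x$ or $\beta_x$. If the draw is $\emptyset$, set $U=0$ and $Y(1)=0$. Otherwise let $Y(1)$ be the draw, with $U=1$ if it came from $\alpha_x$ and $U=2$ if it came from $\beta_x$. The effects of types $0,1,2$ are negative, positive and zero, respectively. The left side of (3) is the reward from treating types $1$ and $2$. The right side is the reward from treating type $1$ alone.

Now replace the treated outcome of type $2$ by $1$ with probability $s>0$. The only zero-regret rule treats exactly types $1$ and $2$, so this rule must be a best response. Letting $s\to0$ gives "$\ge$" in (3). Replacing the outcome by $0$ instead gives "$\le$".

*Step 2: extension to signed measures.* Let $\alpha$ be signed, with mass one in each stratum. Let $\alpha^0_x$ be a mixture of the point mass at $1$ and the normalized measure $|\alpha_x|$, with a small positive weight on the latter. Then $\alpha^0$ is beneficial. For all small $s\ge0$, the measure $(1-s)\alpha^0+s\alpha$ is nonnegative and beneficial, so it satisfies (3). Both sides of (3) are polynomials in $s$, so (3) also holds at $s=1$.

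Now take any signed $\omega$ of mass one in each stratum and any neutral $\beta,\beta'$. Applying (3) twice with $\alpha=2\omega-\beta$ gives
$$W(\omega)=W\big(\omega+\tfrac12(\beta'-\beta)\big). \tag{4}$$

*Step 3: periodicity.* Suppose $v_\nu=v_{\nu'}=v$. For small $c>0$, let $\chi_x$ be the Bernoulli law on $\{0,1\}$ with mean $\mu_0(x)-cv(x)/(1-c)$. Then $\beta=c\nu+(1-c)\chi$ and $\beta'=c\nu'+(1-c)\chi$ are neutral. By (4), the polynomial $t\mapsto W(\nu+t(\nu'-\nu))$ has period $c/2$. It is therefore constant, and $W(\nu)=W(\nu')$.

*Consequences.* The true and synthetic records have the same function $v$. Applying Lemma 1 with $\varphi=\mathbb 1(\cdot>t)$ for each $t$ proves part 1.

For part 2, a deterministic score takes a single value $s_0$ when nobody is treated. The corresponding coins take every value in $\{0,1\}^n$ with positive probability. By part 1, the score equals $s_0$ on all synthetic records, and hence almost surely under every provider and rule. Every rule is then a best response, including rules with positive regret. ∎

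## B Proofs from Section 4 on Regret and Precision

We drop the subscript $n$ where possible and write $z=z_\eta$. Choose $a>0$ with $a\le\mu_0\le1-a$, and let $b=\min_xP_X(x)$.

### B.1 Lower bound

For binary outcomes, the law of a record is determined by
$$p(x)=P(T=1\mid X=x),\qquad v(x)=E[T(Y-\mu_0(X))\mid X=x].$$
We write $W(p,v)$ for the expected reward. We use the following standard testing bound (see van der Vaart, 1998, Chapters 7 and 15).

**Lemma 2.** Consider two sequences of binary record laws with the same treatment probabilities $p_n(x)\to1$. Let their success probabilities among treated patients be $m_n(x)$ and $m_n(x)-d_n(x)/\sqrt n$, where $m_n(x)\to m_\infty(x)\in(0,1)$ and $d_n(x)\to d_\infty(x)$. Put
$$I^2=E\left[\frac{d_\infty(X)^2}{m_\infty(X)(1-m_\infty(X))}\right].$$
If $w_n\in[0,1]$ has mean at least $1-\eta$ under the first law, then its mean under the second is at least $\Phi(z-I)-o(1)$.

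*Proof.* By Taylor expansion and the Lindeberg theorem, the log likelihood ratio of the second law to the first converges to $N(-I^2/2,I^2)$ under the first and to $N(I^2/2,I^2)$ under the second. If $I>0$, apply the Neyman–Pearson lemma to the test $1-w_n$. If $I=0$, the laws merge in total variation. ∎

**Proposition 2.** Assume the conditions of Theorem 3 and put $v^+=a\rho/8$. Let $w_n\in[0,1]$ be $\varepsilon_n$-aligned. Suppose that, among rules of volume at most $\rho$, we have $E[w_n]\ge1-\eta$ whenever $V\ge v^+$, and $E[w_n]\le\eta$ whenever $V\le v^+-\Delta_n$. Then
$$\liminf\sqrt n\,\Delta_n\ge2\sigma z-L.$$

*Proof.* Adding $1/n$ to $\varepsilon$ preserves the hypotheses, so assume $\varepsilon>0$. Note that $\varepsilon\ell=O(n^{-1/2})=o(\rho)$. Fix $d\in(0,2\sigma z)$ and $\theta\in(0,1)$. All providers below have binary outcomes, and shares are taken within each stratum.

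*Step 1: raise the volume.* Consider a provider with a group of share $\rho/4$ and effect $a/2$. All its other patients have effect $\delta_0=(n\ell)^{-1/2}$. Treating only the first group gives welfare $v^+$, and hence reward at least $1-\eta$.

Let $(p,v)$ come from a best response with regret at most $\varepsilon$. Then $W(p,v)\ge1-\eta$. The regret within each stratum is at most $\varepsilon/b$, and every effect is at least $\delta_0$. Therefore
$$1-p(x)\le\frac{\varepsilon}{b\delta_0}\to0,\qquad |v(x)-v^+|\le\delta_0+\frac\varepsilon b=o(n^{-1/2}).$$

*Step 2: lower the welfare.* Keep $p$, and subtract $d\,\mu_0(x)(1-\mu_0(x))/(\sigma^2\sqrt n)$ from $v(x)$. Lemma 2 applies with $m_\infty=\mu_0$ and $I=d/\sigma<2z$. For large $n$, the new law satisfies
$$W>\eta,\qquad V=v^+-\frac{d+o(1)}{\sqrt n},\qquad v(x)=v^++O(n^{-1/2}). \tag{5}$$

*Step 3: lower the volume.* Given the current law $(p,v)$, let $k(x)=(p(x)-\rho/2)_+$ and $Q=E[k(X)]$. If $Q\le\rho/2$, the volume is at most $\rho$ and we stop. Otherwise put $\delta=(1+\theta)\varepsilon/Q$. Then $\delta\le4\varepsilon/\rho\le a$ for large $n$. Construct a provider with three groups in stratum $x$:

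| Group | Share | Effect |
|---|---|---|
| helped | $p(x)-k(x)$ | $(v(x)+\delta k(x))/(p(x)-k(x))$ |
| slightly harmed | $k(x)$ | $-\delta$ |
| badly harmed | $1-p(x)$ | $-\mu_0(x)$ |

We check below that the first effect lies in $(0,1-\mu_0(x)]$. Treating the first two groups reproduces $(p,v)$. The optimal rule treats only the helped group and has welfare $V+\delta Q$.

Let $(p',v')$ come from a best response with regret $R\le\varepsilon$, and define $Q'$ and $V'$ accordingly. Then $W(p',v')\ge W(p,v)$. The helped group has share at most $\rho/2$, so this response treats a mass of at least $Q'$ outside it. All those patients have effect at most $-\delta$. Hence $\delta Q'\le R\le\varepsilon$. Together with $V'=V+\delta Q-R$, this gives
$$Q'\le\frac Q{1+\theta},\qquad V'\le V+(1+\theta)\,\varepsilon\Big(1-\frac{Q'}Q\Big). \tag{6}$$
We also have $v(x)-\varepsilon/b\le v'(x)\le v(x)+\delta k(x)$, and $\delta k(x)\le\delta Q/b\le2\varepsilon/b$. Replace $(p,v)$ by $(p',v')$ and repeat.

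We now verify the construction by induction on the rounds. By (6), at most $1+\log(2/\rho)/\log(1+\theta)=O(\ell)$ rounds occur. Each changes $v(x)$ by at most $2\varepsilon/b$. By (5), we thus have $v(x)=v^+(1+o(1))>0$ uniformly over rounds. If $k(x)=0$, the helped group's effect is $v(x)/p(x)$, which is positive and feasible because $(p,v)$ is a record law. If $k(x)>0$, the group has share $\rho/2$ and effect $a/4+o(1)$, which is also positive and feasible.

*Step 4: add up the gains.* In every round but the last, use $1-Q'/Q\le\log(Q/Q')$. These terms telescope to at most $\log(2/\rho)$, because $Q$ starts at or below $1$ and exceeds $\rho/2$ before the last round. In the last round, use $1-Q'/Q\le1$. The final law has volume at most $\rho$, reward greater than $\eta$, and welfare at most
$$v^+-\frac{d+o(1)}{\sqrt n}+(1+\theta)\varepsilon\big(1+\log(2/\rho)\big)=v^+-\frac{d-(1+\theta)L+o(1)}{\sqrt n}.$$
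By hypothesis, this welfare exceeds $v^+-\Delta_n$. Hence $\liminf\sqrt n\,\Delta_n\ge d-(1+\theta)L$. Let $d\uparrow2\sigma z$ and $\theta\downarrow0$. ∎

To obtain the lower bound of Theorem 3, let $S$ be $\varepsilon$-rank-proof with resolution $\Delta$, and let $t$ be its cutoff for the level $v^+-\Delta$. By Lemma 1, Proposition 2 applies to $w=P(S>t\mid\text{records})$.

### B.2 A smoothing lemma

The logistic noise in Score 3 turns a comparison that holds with high probability into exact stochastic dominance.

**Lemma 3.** Let $C$ be an average of $n$ i.i.d. variables in $[-1,1]$ with mean $V$. Suppose $(C,C',S^\circ,S^{\circ\prime})$ are jointly distributed so that, for some $h\in(0,1]$ and $A,\beta\ge0$:

1. $C'\ge C$ always, and $P(C'-C\ge h/\sqrt n)\ge\frac34$;
2. $|S^\circ-C|\le A/\sqrt n$ and $|S^{\circ\prime}-C'|\le A/\sqrt n$;
3. $P(S^{\circ\prime}<S^\circ)\le\beta$.

Let $S$ equal $C+\xi/\sqrt n$ with independent probability $\kappa$, and $S^\circ$ otherwise. Define $S'$ likewise. If $\kappa h>800e^A\sqrt\beta$, then $P(S'>t)>P(S>t)$ for all $t$. Consequently $E[\varphi(S')]>E[\varphi(S)]$ for every bounded strictly increasing $\varphi$.

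*Proof.* Put $y=\sqrt n\,|t-V|$. Let $F$ be the logistic distribution function, so that $F'(x)\ge e^{-|x|}/4$. Then
$$P(S'>t)-P(S>t)\ge\kappa\,E\big[F(\sqrt n(C'-t))-F(\sqrt n(C-t))\big]-P(S^\circ>t\ge S^{\circ\prime}).$$

The integrand is nonnegative. By Chebyshev's inequality and condition 1, with probability at least $\frac12$ we have both $\sqrt n|C-V|\le2$ and $\sqrt n(C'-C)\ge h$. On this event the integrand is at least $he^{-y-3}/4$. The first term is therefore at least $\kappa he^{-y}/200$.

The event in the second term has probability at most $\beta$. By conditions 1 and 2, it also implies $\sqrt n|C-t|\le A$, and so $\sqrt n|C-V|\ge y-A$. Hoeffding's lemma gives $E[e^{2\sqrt n|C-V|}]\le2e^2$, so the probability is also at most $2e^{2+2A-2y}$. The geometric mean of the two bounds is at most $4e^A\sqrt\beta\,e^{-y}$, which is smaller than the first term. ∎

### B.3 Upper bound

First suppose $L>0$, and let $S$ be Score 3. Then $\varepsilon\sim L/(\sqrt n\,\ell)$, $\ell\to\infty$, and $\ell\le\log n$ for large $n$. Also
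$$\sqrt n\,\lambda(0)\to\Lambda:=(1-\theta)L/2 .$$
Put $\omega=\theta-(1-\theta)\log\frac1{1-\theta}$, which lies in $(0,\theta)$. Below, the constants $c,K>0$ do not depend on $n$, the provider, or the rule.

Write $S^\circ=\lambda(0)+f(C,\hat V,\hat\lambda)$, where
$$f(x,y,\lambda)=\operatorname{med}\{x-2\lambda,\ y-\lambda,\ x\}.$$
The function $f$ is nondecreasing in $x$ and $y$, and adding a constant to both adds that constant to $f$. It is nonincreasing and $2$-Lipschitz in $\lambda$. It is $1$-Lipschitz in $y$, and it does not depend on $y$ when $\lambda=0$.

*Step 1: replace estimates by their means.* Fix any rule, with welfare $V$ and volume $q$. We claim that, except with probability $Ke^{-c\ell}$,
$$\big|f(C,\hat V,\hat\lambda)-f(C,V,\lambda(q))\big|\le|\hat V-V|\,\mathbb 1(\hat q<q_1)+2|\hat\lambda-\lambda(q)|\le\frac{\omega\varepsilon}4 . \tag{7}$$
The first inequality always holds. We bound each of the two terms by $\omega\varepsilon/8$.

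If $q\ge2q_1$, the Chernoff bound gives $P(\hat q<q_1)\le e^{-nq_1/4}$. If $q<2q_1$, the summands of $\hat V$ have variance at most $2q_1$. Bernstein's inequality then gives
$$P\big(|\hat V-V|>\omega\varepsilon/8\big)\le2\exp\Big(-\frac{cn\varepsilon^2}{q_1+\varepsilon}\Big),\qquad\text{where }\frac{n\varepsilon^2}{q_1+\varepsilon}\sim L^2\ell .$$

For the second term, Bernstein's inequality gives $|\hat q-q|\le\frac\omega{16}\max(q,2\rho)$ except with probability $2e^{-cn\rho}$. In that case $|\log[\hat q]-\log[q]|\le\omega/8$, so $2|\hat\lambda-\lambda(q)|\le\omega\varepsilon/8$. Since $nq_1$ and $n\rho$ eventually exceed $\ell$, this proves (7).

*Step 2: rank-proofness.* Let $R(\pi)>\varepsilon$. Put $s=\theta\varepsilon/R(\pi)<\theta$ and $\pi'=(1-s)\pi+s\pi^*$. Marking quantities under $\pi'$ with primes, we have
$$v_{\pi'}\ge v_\pi,\qquad V'=V+\theta\varepsilon,\qquad q'\ge(1-\theta)q .$$
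The last inequality gives $[q']\ge(1-\theta)[q]$, and so
$$2\big(\lambda(q')-\lambda(q)\big)\le(\theta-\omega)\varepsilon. \tag{8}$$

Couple the coins by (2), and draw each set of records from its conditional law given the strata and coins. Then $n(C'-C)\sim\text{Binomial}(n,\theta\varepsilon)$. Hence $C'-C\ge(\theta-\omega/4)\varepsilon$, except with probability $e^{-cn\varepsilon}\le e^{-c\ell}$. Combining this with (8), and with (7) for both rules, gives
$$S^{\circ\prime}-S^\circ\ \ge\ (\theta-\omega/4)\varepsilon-(\theta-\omega)\varepsilon-\omega\varepsilon/2\ =\ \omega\varepsilon/4\ >\ 0,$$
except with probability $\beta=Ke^{-c\ell}$.

We always have $|S^\circ-C|\le\lambda(0)$. Apply Lemma 3 with $A=\Lambda+1$, $\kappa=1/\ell$, and $h=\sqrt n\,\theta\varepsilon/2$. The product $\kappa h$ is of order $\ell^{-2}$, while $\sqrt\beta$ is exponentially small in $\ell$. So for large $n$, uniformly over providers and rules, $\pi'$ is strictly better than $\pi$ for every bounded strictly increasing $\varphi$. Thus $S$ is $\varepsilon$-rank-proof.

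*Step 3: resolution.* Take any sequence of providers and rules with $q\le\rho$. Then $P(\hat q\le2\rho)\to1$ and $\operatorname{Var}(\hat V)\le\rho/n$. Since $E|v_\pi(X)|\le\rho$, the summands of $C$ have variance $\sigma^2+O(\rho)$. Hence $\sqrt n(C-V)$ converges in distribution to $Z\sim N(0,\sigma^2)$, and
$$\sqrt n\,(S-V)\ \Longrightarrow\ \operatorname{med}\{Z-\Lambda,\ 0,\ Z+\Lambda\}.$$
Fix $r>(\sigma z-\Lambda)_+$. The limit is at least $r$ with probability $P(Z\ge r+\Lambda)<\eta$, and it is at most $-r$ with the same probability.

The sequence was arbitrary. So for large $n$, both $P(S\ge V+r/\sqrt n)$ and $P(S\le V-r/\sqrt n)$ are at most $\eta$, uniformly over providers and rules of volume at most $\rho$. The cutoff $t=v+r/\sqrt n$ gives resolution $2r/\sqrt n$. Letting $r\downarrow(\sigma z-\Lambda)_+$ and then $\theta\downarrow0$ proves the upper bound.

If $L=0$, use $S=C$. It is $0$-rank-proof by Theorem 1, and Step 3 applies with $\Lambda=0$. This completes the proof of Theorem 3. ∎

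### B.4 Proof of Corollary 1

For part 1, we may pass to a subsequence on which $\sqrt n\,\Delta_n$ tends to its lower limit, and assume that this limit is finite. Fix a rival with volume $\rho$ and welfare $v^+-\Delta_n$, which exists for large $n$. Let $w_n$ be the probability of beating this rival given one's own records. Then Proposition 2 applies with $2\Delta_n$ in place of $\Delta_n$.

For part 2, choose $\theta$ so that $\Lambda>\sigma z_{\eta/2}$. With probability tending to one, both providers receive $S^\circ$, have $\hat q\le2\rho$, and satisfy $|\hat V-V|<\Delta_n/2$. An error then requires $C+\lambda(0)<\hat V$ for the better provider, or $C-\lambda(0)>\hat V$ for the worse one. By Step 3, each event has probability tending uniformly to $\Phi(-\Lambda/\sigma)<\eta/2$.

Finally, the rival's score has full support, so the chance of winning is strictly increasing in one's own score. Step 2 therefore bounds the regret of every best response. ∎

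## C Proofs from Section 5 on Unknown Constraints

### C.1 Lower bound in Theorem 4

Let $S$ be universally $\varepsilon$-rank-proof with resolution $\Delta$. Passing to a subsequence, we may assume that $\sqrt n\,\Delta$ has a finite limit. Let $t$ be the cutoff for level $0$, and put $\varepsilon'=\varepsilon+1/n$. We apply Lemma 1 to two providers, each with two feasible rules.

The first provider has $Y(1)\sim\text{Bernoulli}(m-\varepsilon')$ independently of $X$, and may treat nobody or everybody. Treating everybody has regret $\varepsilon'>\varepsilon$, so treating nobody must maximize $P(S>t)$. Hence treating everybody gives $P(S>t)\le\eta$.

The second provider has a group of share $\rho$ and effect $\Delta/\rho$ in every stratum. Its other patients succeed under treatment with probability $(m+\varepsilon'-\rho\mu_0(x))/(1-\rho)$. These choices are feasible for large $n$. It may treat that group alone, for welfare $\Delta$, or everybody, for welfare $\Delta+\varepsilon'$. Treating everybody must maximize $P(S>t)$, so it gives $P(S>t)\ge1-\eta$. Its outcomes are then $\text{Bernoulli}(m+\Delta+\varepsilon')$, independently of $X$.

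Apply Lemma 2 to the two laws under which everybody is treated, with $I=\lim\sqrt n(\Delta+2\varepsilon)/\bar\sigma$. It gives $\Phi(z-I)\le\eta$, so $I\ge2z$. Hence $\lim\sqrt n\,\Delta\ge2\bar\sigma z-2L'$. ∎

### C.2 Upper bound in Theorem 4

Let $\bar C=\frac1n\sum_iB_i-m$. Then $n(\bar C+m)\sim\text{Binomial}(n,m+V(\pi))$, so $\bar C$ is universally $0$-rank-proof. At volume at most $\rho$, its summands have variance $\bar\sigma^2+O(\rho)$. Step 3 of Section B.3 with $\Lambda=0$ settles the case $L'=0$.

For $L'>0$, fix $\theta\in(0,1)$ and set
$$\hat\lambda=(1-\theta)\varepsilon\,\mathbb 1(\hat q\le2\rho),\qquad S^\circ=\operatorname{med}\{\bar C-\hat\lambda,\ \hat V,\ \bar C+\hat\lambda\}.$$
Uniformly over providers and rules, $|\hat V-V|\,\mathbb 1(\hat q\le2\rho)\le\theta\varepsilon/4$ with probability tending to one. To see this, apply Chebyshev's inequality to $\hat q$ when $q\ge4\rho$, and to $\hat V$ when $q<4\rho$. On this event, replacing $\hat V$ by $V$ changes $S^\circ$ by at most $\theta\varepsilon/4$.

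Take any two rules with $V'>V+\varepsilon$. Couple their coin totals so that $n(\bar C'-\bar C)\sim\text{Binomial}(n,V'-V)$, and draw the records from their conditional laws. Then $\bar C'-\bar C\ge(1-\theta/2)\varepsilon$ with probability tending uniformly to one. The median is $1$-Lipschitz in $\hat\lambda$, and the two values of $\hat\lambda$ differ by at most $(1-\theta)\varepsilon$. Hence
$$S^{\circ\prime}-S^\circ\ge(1-\theta/2)\varepsilon-(1-\theta)\varepsilon-\theta\varepsilon/2=0,$$
except with probability at most $\beta_n$. Here $\beta_n\to0$ is a positive sequence that does not depend on the provider or the rules.

Publish $\bar C+\xi/\sqrt n$ with probability $\kappa=\beta_n^{1/4}$, and $S^\circ$ otherwise. For large $n$, Lemma 3 applies with $A=L'+1$ and $h=\min(1,L'/4)$. A rule is therefore strictly worse than any rule whose welfare exceeds its own by more than $\varepsilon$. So the score is universally $\varepsilon$-rank-proof.

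Step 3 of Section B.3 now applies with $\bar\sigma$ in place of $\sigma$ and $\Lambda=(1-\theta)L'$. It gives $\limsup\sqrt n\,\Delta_n^{\rm univ}\le2(\bar\sigma z-(1-\theta)L')_+$. Letting $\theta\downarrow0$ completes the proof. ∎
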